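\documentclass[prd, onecolumn, nofootinbib]{revtex4-2}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\draw}{\mathrm{draw}}
\newcommand{\MC}{\mathrm{MC}}

\begin{document}

\title{Upper Limits on the Number of Posterior Samples for Variance Cuts\\ in Hierarchical Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical analyses of $N$ events commonly estimate the likelihood from $m$ posterior samples per event and $M$ injections, and discard populations whose estimated log-likelihood variance exceeds a threshold.
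We ask whether increasing $m$ can make this procedure less reliable, and prove that it can.
For general population models under a coverage condition, the expected Monte Carlo Bayes factor against the true population is at most $\exp[\mathcal{O}(1+Nm/M)]$.
Conversely, whenever $Nm/M\to\infty$ there are priors for which this Bayes factor diverges, even when $m\gg N$ and $M\gg N^2$.
For a search for a narrow line with a fixed prior, we find a sharp transition to false detection at an explicit multiple of $Nm/M=\ln M$, and we compute the growth exponent of the false Bayes factor.
With exact single-event evidences the false Bayes factor is exponential in $N$, while the estimated variance at the inferred line tends to zero.
One additional cut on the injection weights removes the effect for every model and every $m$.
\end{abstract}

\maketitle

\section{Introduction}

Population inference with gravitational-wave catalogs relies on two sets of Monte Carlo samples~\cite{Mandel2019}.
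Each of the $N$ events is represented by $m$ posterior samples, and the sensitivity of the survey is represented by $M$ simulated signals (injections).
Farr~\cite{Farr2019} proposed that the effective number of injections should exceed $4N$.
Essick and Farr~\cite{Essick2022} found that $m\sim N$ and $M\sim N^2$ control the variance of log-likelihood differences between fixed populations, and argued that fewer samples are enough near the peak of the posterior.
They also warned that narrow features are more demanding, and that a low fluctuation of the selection function can create a false maximum.
Their proposed remedy is to estimate the variance from the samples and to enlarge whichever sample set dominates it.

Talbot and Golomb~\cite{Talbot2023} studied these errors numerically and recommended a threshold on the estimated log-likelihood variance.
Heinzel and Vitale~\cite{Heinzel2025} showed that thresholds on the individual sums can fail.
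They argued that the threshold on the total variance is sufficient for reliable inference, apart from unlikely realizations of the samples.
This \emph{variance cut} is now widely used, including in Bayes factors for sharp features~\cite{Bertheas2026}.
Meanwhile, normalizing flows are making very large $m$ affordable~\cite{Adamcewicz2026}.

These requirements are all lower limits on $m$ and $M$.
We ask whether there is also an upper limit: at fixed $M$, can additional posterior samples turn a correct inference into a wrong one?

They can.
A narrow feature that lies between found injections does not change the estimated variance of the selection function.
Its amplitude is then limited only by the Monte Carlo noise of the posterior samples, and that limit weakens as $m$ grows.
We show that the controlling quantity is $Nm/M$, the total number of posterior samples per injection, and we locate the value at which the cut fails.
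It is known that an empirical variance can miss the error of an importance sampler~\cite{Chatterjee2018}.
To our knowledge, the protection that one sample set gives to the other, and the threshold at which it ends, have not been identified before.

Sec.~\ref{sec:formalism} fixes the notation.
Sec.~\ref{sec:general} gives a finite-sample guarantee for the variance cut in general models.
Sec.~\ref{sec:line} shows that its dependence on $Nm/M$ is necessary and finds the threshold for a line search.
Sec.~\ref{sec:repair} gives a cut that works for every $m$, and Sec.~\ref{sec:discussion} discusses the consequences.
Proofs are in the appendices.

\section{Formalism}
\label{sec:formalism}

A population $p(\theta|\Lambda)$ has single-event evidences and selection function
\begin{equation}
\cZ_i(\Lambda)=p(D_i|\Lambda)=\int d\theta\,p(D_i|\theta)p(\theta|\Lambda),
\qquad
\cE(\Lambda)=\int d\theta\,P(\mathrm{det}|\theta)p(\theta|\Lambda)>0 .
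\end{equation}
Detection is a function of the data, in which we include any random numbers used by the search.
The rate-marginalized likelihood
\begin{equation}
\cL(\Lambda)=\cE(\Lambda)^{-N}\prod_{i=1}^N\cZ_i(\Lambda)
\end{equation}
is the probability density of $N$ independent detected events.
We assume that the catalog is generated by a true population $\Lambda_*$.

For each event we draw $m\geq2$ independent samples $\theta_{ij}$ from a reference posterior $p(\theta|D_i,\Lambda_0)$.
Independently of the catalog and of these samples, we perform $M$ independent injections with $\theta_k\sim p(\theta|\draw)$.
Both reference densities are positive wherever any $p(\theta|\Lambda)$ is.
The weights are
\begin{equation}
W_{ij}=\frac{p(\theta_{ij}|\Lambda)}{p(\theta_{ij}|\Lambda_0)},
\qquad
Y_k=\one\{k\text{ is found}\}\,\frac{p(\theta_k|\Lambda)}{p(\theta_k|\draw)} .
\end{equation}
With a bar denoting a sample mean, the point estimates are
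\begin{equation}
\hat\cZ_i=p(D_i|\Lambda_0)\,\bar W_i,\qquad
\hat\cE=\bar Y,\qquad
\hat\cL=\hat\cE^{-N}\prod_i\hat\cZ_i .
\end{equation}
We write $\E[\cdot]_\MC$ for an average over both sample sets at fixed data.
Without the subscript, the average is also over the data.

\subsection{Variance Cuts}

For nonnegative numbers $y_1,\dots,y_n$, the estimated relative variance of their mean is
\begin{equation}
\nu(y)=\frac{\sum_j(y_j-\bar y)^2}{n(n-1)\,\bar y^2},
\end{equation}
with $\nu=\infty$ if $\bar y=0$.
Let $\nu_i=\nu(W_i)$ and $\nu_\cE=\nu(Y)$.
The estimated log-likelihood variance~\cite{Talbot2023,Heinzel2025} is
\begin{equation}
\hat V(\Lambda)=\sum_i\nu_i+N^2\nu_\cE .
\end{equation}
For constants $v>0$ and $0<\epsilon\leq1$, the set of accepted populations is
\begin{equation}\label{eq:cut}
\cA=\left\{\Lambda:\ \hat V\leq v,\quad \max_i\nu_i\leq\tfrac14,\quad \hat\cE\geq\epsilon\right\}.
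\end{equation}
The first condition is the variance cut, usually applied with $v=1$.
The second asks for four effective samples per event; our results hold with any larger fixed number.
The third excludes the collapse $\hat\cE\to0$ described in Ref.~\cite{Essick2022}.
An accepted population has at least $N^2/v$ effective injections.
The estimated variance of the log-likelihood difference between two accepted populations is at most $4v$.

For a prior $\Pi$, the exact and Monte Carlo Bayes factors against the truth are\footnote{
We count rejected populations as having zero likelihood.
In the setting of Theorem~\ref{thm:threshold}, nothing changes if the prior is instead renormalized on $\cA$, or if the denominator is replaced by $\hat\cL(\Lambda_*)$.
Each fixed $\Lambda$ is then accepted with probability tending to one, so $\Pi(\cA)\to1$, and Appendix~\ref{app:prelim} shows that $\hat\cL(\Lambda_*)/\cL(\Lambda_*)\to1$.}
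\begin{equation}\label{eq:B}
B=\int\Pi(d\Lambda)\,\frac{\cL(\Lambda)}{\cL(\Lambda_*)},
\qquad
\hat B=\int_\cA\Pi(d\Lambda)\,\frac{\hat\cL(\Lambda)}{\cL(\Lambda_*)} .
\end{equation}
Every prior gives $\E[B]\leq1$, so the probability of finding odds of $t$ or more against the truth is at most $1/t$.
We want to know when $\hat B$ has a comparable guarantee.

\section{General Requirements for Variance Cuts}
\label{sec:general}

Our first result places no restriction on the prior, the number of population parameters, or the width of features.
It needs only a coverage condition: for some $\kappa\geq1$,
\begin{equation}\label{eq:coverage}
\frac{p(D|\Lambda)}{p(D|\Lambda_0)}\;\frac{p(\theta|\Lambda_0)}{p(\theta|\draw)}\leq\kappa
\qquad\text{for all $\Lambda$, all $\theta$, and all detectable $D$.}
\end{equation}
This holds if the injections cover the reference prior and a single event can favor a population over that prior by at most a bounded factor.
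The weights $W_{ij}$ and $Y_k$ may be unbounded.

\begin{theorem}\label{thm:general}
Assume Eq.~\eqref{eq:coverage} and $M\geq16\kappa N/\epsilon$.
For every prior and every true population,
\begin{equation}\label{eq:general}
\E[\hat B]\leq2\exp\left(2v+\frac{8\kappa v}{\epsilon}\,\frac{Nm}{M}\right).
\end{equation}
\end{theorem}

The variance cut therefore controls false evidence when $M\gtrsim Nm$, even though the variance is estimated from the same samples as the likelihood.

The proof, in Appendix~\ref{app:general}, shows that each part of the cut acts on average like a truncation of the population.
The injections are sure to account for weights up to order $M/N$.
The cut on the posterior samples removes the benefit of weights above a level $T$, at the price of a factor $e^{mv/T}$.
When the two levels are matched, $\hat\cL\,\one_\cA$ is bounded on average by a multiple of the exact likelihood of one truncated population.

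\section{Continuum-Plus-Line Model}
\label{sec:line}

The bound in Eq.~\eqref{eq:general} gets worse as $m$ increases.
We now show that the inference itself does too.

Let $u=u(\theta)$ be a scalar such as a component mass, scaled so that the range to be searched is $[0,1]$.
The dimension of $\theta$ is arbitrary.
We add a line on the window $I=[\mu,\mu+\sigma]\subset[0,1]$ to the true continuum:
\begin{equation}\label{eq:line}
p(\theta|\Lambda)\propto p(\theta|\Lambda_*)\left[1+\frac{f}{\sigma}\,\one\{u\in I\}\right],
\qquad 0<\sigma\leq\tfrac12,\quad 0<f\leq1 .
\end{equation}
The prior density of $\Lambda=(\mu,\sigma,f)$ lies between two positive multiples of $f^{\alpha-1}\sigma^{\beta-1}$, where $\alpha,\beta>0$.
Uniform priors have $\alpha=\beta=1$.

Let $u_{ij}=u(\theta_{ij})$, $u_k=u(\theta_k)$, and $b_{ij}=p(\theta_{ij}|D_i,\Lambda_*)/p(\theta_{ij}|D_i,\Lambda_0)$.
Define three densities by
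\begin{equation}
\int_Ig=\E[b_{ij}\one\{u_{ij}\in I\}],\qquad
\int_Ig_2=\E[b_{ij}^2\one\{u_{ij}\in I\}],\qquad
\int_Ih=P(k\text{ is found},\ u_k\in I).
\end{equation}
In particular, $g$ is the density of $u$ among detected sources.
We assume the following.
\begin{itemize}
\item[(i)] The ratios $p(\theta|\Lambda_*)/p(\theta|\Lambda_0)$ and $p(\theta|\Lambda_*)/p(\theta|\draw)$ are bounded above and away from zero.
\item[(ii)] On $[0,1]$, the densities of $u$ under $\Lambda_*$ and under the reference posteriors of all detectable data are bounded by one constant $C_0$. Also $\epsilon<\cE(\Lambda_*)/(1+C_0)$.
\item[(iii)] The functions $g$, $g_2$, and $h$ are continuous and positive on $[0,1]$.
\item[(iv)] No population in Eq.~\eqref{eq:line} gives the same distribution of detected data as $\Lambda_*$.
\end{itemize}
Assumptions (i) and (ii) imply Eq.~\eqref{eq:coverage}.
We hold $v$ and $\epsilon$ fixed and let $N\to\infty$ with
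\begin{equation}\label{eq:regime}
\frac mN\to\infty,\qquad\frac M{N^2}\to\infty,\qquad\frac{\ln M}{\ln N}\to\gamma<\infty .
\end{equation}
Both sample sets thus exceed the conservative scalings of Refs.~\cite{Essick2022,Talbot2023}, and the Monte Carlo error at every fixed $\Lambda$ tends to zero.

The outcome depends on
\begin{equation}
\rho=\frac{Nm}{M}\,\max_{0\leq u\leq1}\frac{g(u)^2}{g_2(u)\,h(u)},
\end{equation}
which is the largest local ratio of effective posterior samples to found injections.
For example, the Gaussian toy model of Ref.~\cite{Essick2022} satisfies (i)--(iv) if $\epsilon$ is small and both reference distributions equal the true population.
In that case $\rho=Nm/[M\cE(\Lambda_*)]$.

\subsection{Threshold for False Detection}

Define
\begin{equation}
\Theta=\beta+\frac\alpha\gamma,
\qquad
F(c)=\max_{0\leq t\leq1}\left(\sqrt{ct}-t\right)=
\begin{cases}c/4,&c\leq4,\\ \sqrt c-1,&c\geq4,\end{cases}
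\end{equation}
with $F(\infty)=\infty$.

\begin{theorem}\label{thm:threshold}
Assume (i)--(iv) and Eq.~\eqref{eq:regime}, and let $v\rho/\ln M\to c\in[0,\infty]$.
The exact Bayes factor tends to zero in probability.
The Monte Carlo Bayes factor satisfies, in probability,
\begin{equation}
\hat B\to0\quad\text{if }F(c)<\Theta,
\qquad\qquad
\frac{\ln\hat B}{\ln M}\to F(c)-\Theta\quad\text{if }F(c)>\Theta .
\end{equation}
\end{theorem}

The transition is at $c=4\Theta$ if $\Theta\leq1$ and at $c=(1+\Theta)^2$ otherwise.
For uniform priors it is at
\begin{equation}\label{eq:critical}
\rho_\mathrm{crit}=\frac{(2\ln M+\ln N)^2}{v\ln M}.
\end{equation}
Consider two analysts who share the catalog, injections, prior, and cut.
One chooses $m$ so that $\rho=0.9\,\rho_\mathrm{crit}$, and the other so that $\rho=1.1\,\rho_\mathrm{crit}$.
With probability tending to one, the first correctly rejects the line, while the second reports it with a diverging Bayes factor.
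If $\rho/\ln M\to\infty$, the false detection occurs for every fixed $v>0$.

The following heuristic explains the exponent; the proof is in Appendix~\ref{app:line}.
A window that should contain $\ell$ found injections is empty with probability about $e^{-\ell}$, and empty windows exist up to $\ell\approx\ln M$.
Place in such a window a line that predicts $s$ detections.
The single-event terms raise $\ln\hat\cL$ by about $s$.
The selection function should cancel this gain, but no injection registers the line.
The posterior samples contribute about $s^2/(\rho\ell)$ to $\hat V$, so the cut allows $s\approx\sqrt{v\rho\ell}$.
Lines of this width and amplitude have prior mass about $M^{-\beta}N^{-\alpha}$.
It remains to maximize $\sqrt{v\rho\ell}-\ell$ over $\ell\leq\ln M$.
The change in $F$ at $c=4$, where the largest gaps take over, is analogous to freezing in the random energy model~\cite{Derrida1981}.

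The factor $\ln M$ in the threshold comes from the prior's penalty on narrow, weak lines.
It disappears if we ask for protection against all priors.

\begin{proposition}\label{prop:converse}
Assume (i)--(iii) and Eq.~\eqref{eq:regime}, and let $\rho\to\infty$.
For every $\delta>0$ there is a deterministic sequence of priors on $(\mu,\sigma,f)$ for which, with probability tending to one,
\begin{equation}
\ln\hat B\geq\left(\tfrac14-\delta\right)\min(v\rho,\ln M).
\end{equation}
\end{proposition}

Together with Theorem~\ref{thm:general}, this shows that in the present setting \emph{$\hat B$ is bounded in probability uniformly over priors if and only if $M\gtrsim Nm$}.
It also shows that the exponent in Eq.~\eqref{eq:general} has the correct order when $1\ll\rho\lesssim\ln M$.

\subsection{Exact Single-Event Evidences}

The lines used to prove Theorem~\ref{thm:threshold} have $\hat V$ close to $v$ when $c$ is finite.
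A posterior that accumulates at the cut might alert the analyst.
That warning is absent if the single-event integrals are computed exactly.

\begin{proposition}\label{prop:exact}
Assume (i)--(iv) and the conditions on $M$ in Eq.~\eqref{eq:regime}.
Set $\hat\cZ_i=\cZ_i$ and $\nu_i=0$.
There is a constant $\delta>0$ such that $\hat B\geq e^{\delta N}$ with probability tending to one.
The Monte Carlo posterior concentrates on lines with $f\geq\delta$ whose windows contain no found injection.
All these lines have $\hat V(\Lambda)=\hat V(\Lambda_*)\to0$, and the estimated variance of the log-likelihood difference between any two of them is exactly zero.
\end{proposition}

\section{A Cut that Holds for Any Number of Posterior Samples}
\label{sec:repair}

The injections cannot reveal a large weight at a place where none of them fell, but the population model can.
Define
\begin{equation}\label{eq:repair}
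Y_{\max}(\Lambda)=\sup_\theta\frac{p(\theta|\Lambda)}{p(\theta|\draw)},
\qquad
\cA^+=\left\{\Lambda:\ N^2\nu_\cE\leq v,\quad\frac{\sum_kY_k}{Y_{\max}}\geq4N\right\}.
\end{equation}
The second condition has the form of Farr's criterion~\cite{Farr2019}, with an effective sample size based on the largest possible weight.
It plays the role of the range term in empirical Bernstein inequalities~\cite{Audibert2009,Maurer2009}.

\begin{theorem}\label{thm:repair}
Let $M\geq12N$.
For every population, every catalog, and every $m$, including exact single-event evidences,
\begin{equation}
\E\left[\hat\cL(\Lambda)\,\one\{\Lambda\in\cA^+\}\right]_\MC\leq2e^{2v}\,\cL(\Lambda).
\end{equation}
Hence, for every prior, the Bayes factor computed over any subset of $\cA^+$ exceeds $tB$ with probability at most $2e^{2v}/t$.
\end{theorem}

The coverage condition is not needed here.
In the line model, adding this cut to $\cA$ gives $\hat B\to0$ for every $c$, while each fixed line is still accepted with probability tending to one.
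The supremum must be taken over $\theta$.
The maximum over found injections would not help, because a line in an empty window leaves their relative weights unchanged.

\section{Discussion}
\label{sec:discussion}

The numbers of posterior samples and injections cannot be chosen separately when the analysis relies on an estimated variance.
\begin{itemize}
\item The variance cut limits false evidence for every prior if $M\gtrsim Nm$, and this scaling is necessary.
\item For a line search with a fixed prior, false detection sets in sharply when $Nm/M$ reaches a known multiple of $\ln M$.
\item The additional cut in Eq.~\eqref{eq:repair} limits false evidence for every $m$.
\end{itemize}

For the false lines that we construct, almost all of $\hat V$ comes from the single-event terms, although the error lies in the selection function.
Enlarging the sample set that dominates $\hat V$ would raise $m$ and make the problem worse.
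We suggest imposing Eq.~\eqref{eq:repair} whenever a model permits narrow features and the single-event integrals are improved without new injections.

The relevant sample sizes are within reach.
The analysis of 69 events examined in Ref.~\cite{Talbot2023} used 4278 samples per event and about $4\times10^4$ found injections, or about 7 posterior samples per found injection.
Drawing $10^6$ samples for each of 260 events, as the methods of Ref.~\cite{Adamcewicz2026} allow, and using the roughly $1.5\times10^6$ found injections listed in Ref.~\cite{DeSanti2026}, would give a ratio near 170.
For these counts and $v=1$, Eq.~\eqref{eq:critical} is about 80.
This comparison is only indicative, since it ignores unequal weights and all subleading terms.
We do not claim that any published feature is spurious.

Our results have some limitations.
The sharp threshold is proved for a top-hat line on a known continuum, with a prior that allows arbitrarily small widths, and we have not treated the boundary case $F(c)=\Theta$.
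The constants in Theorem~\ref{thm:general} are not optimized.
Finally, Theorems~\ref{thm:general} and~\ref{thm:repair} bound only overestimates of the evidence.
A cut can still discard a real feature that the samples do not resolve.

\appendix

\section{Inequalities for Monte Carlo Sums under a Cut}
\label{app:general}

We prove one inequality for each type of sum and then combine them.
Truncated weights are a standard tool in importance sampling~\cite{Ionides2008}; here they appear only in the proofs.

\subsection{Single-Event Evidences}

\begin{lemma}\label{lem:single}
Let $W_1,\dots,W_m$ be i.i.d.\ and nonnegative with finite mean $z$, where $m\geq2$.
For $T\geq2$,
\begin{equation}
\E\left[\bar We^{-m\nu(W)/T}\one\{\nu(W)\leq\tfrac14\}\right]\leq\E[\min(W_1,2Tz)].
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\nu=\nu(W)\leq1/4$.
Put $w_j=W_j/\bar W$ and let $\langle\cdot\rangle$ denote the average over $j$, so that $\langle w\rangle=1$ and $\langle(w-1)^2\rangle=(m-1)\nu$.
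Jensen's inequality for the probabilities $w_j/m$ gives
\begin{equation}\label{eq:jensen}
\langle\min(w,T)\rangle
=\left\langle\frac{w}{\max(1,w/T)}\right\rangle
\geq\frac1{1+\langle w(w-T)_+\rangle/T}
\geq e^{-m\nu/T}.
\end{equation}
The last step uses $w(w-T)_+\leq(w-1)^2$, which holds for $T\geq2$.

The numbers $w_l-1$ sum to zero, so Cauchy--Schwarz gives $\sum_l(w_l-1)^2\geq m(w_j-1)^2/(m-1)$ for each $j$.
Thus $|w_j-1|\leq(m-1)\sqrt\nu$, which is Samuelson's inequality~\cite{Samuelson1968}.
The mean of the weights other than $W_j$ therefore satisfies
\begin{equation}
\bar W_{-j}=\bar W\left(1-\frac{w_j-1}{m-1}\right)\geq\frac{\bar W}2 .
\end{equation}
Multiplying Eq.~\eqref{eq:jensen} by $\bar W$, we obtain for every realization
\begin{equation}
\bar We^{-m\nu/T}\one\{\nu\leq\tfrac14\}\leq\frac1m\sum_j\min(W_j,2T\bar W_{-j}).
\end{equation}
Now $\bar W_{-j}$ is independent of $W_j$ and has mean $z$.
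The minimum is concave in its second argument, so another use of Jensen's inequality completes the proof.
\end{proof}

\subsection{Selection Function}

The next proof uses the exponential-moment method for self-normalized sums; see, e.g., Ref.~\cite{Fan2015}.

\begin{lemma}\label{lem:selection}
Let $Y_1,\dots,Y_M$ be i.i.d.\ and nonnegative, with $M\geq12N$.
Let $\tau>0$ and $\cE_\tau=\E[\min(Y_1,\tau)]>0$.
For the event $G=\{N^2\nu(Y)\leq v,\ \bar Y\geq4N\tau/M\}$,
\begin{equation}
\E[\bar Y^{-N}\one_G]\leq2e^{2v}\,\cE_\tau^{-N}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t>1$, and put $y=\cE_\tau t^{-1/N}$ and $d=\cE_\tau/y-1$.
We bound the probability of $G_t=G\cap\{\bar Y\leq y\}$.
We may assume $y\geq4N\tau/M$, since otherwise $G_t$ is empty.

Let $X_k=\min(Y_k,\tau)$, $\lambda=2N/(My)$, and $\xi_k=\lambda(\cE_\tau-X_k)$.
Then $\E[\xi_k]=0$ and $|\xi_k|\leq\lambda\tau\leq1/2$.
Since $e^{\xi-\xi^2}\leq1+\xi$ for $\xi\geq-1/2$, the variable
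\begin{equation}
\Xi=\sum_k(\xi_k-\xi_k^2)=M\bar\xi(1-\bar\xi)-\lambda^2\sum_k(X_k-\bar X)^2
\end{equation}
satisfies $\E[e^\Xi]\leq1$.

Truncation does not increase any pairwise difference, so it does not increase the sample variance.
On $G_t$ this gives
\begin{equation}
\lambda^2\sum_k(X_k-\bar X)^2\leq\lambda^2M^2y^2\,\frac v{N^2}=4v .
\end{equation}
Also $\bar X\leq y$ on $G_t$, so $2Nd/M\leq\bar\xi\leq1/2$.
Using $M\geq12N$,
\begin{equation}
M\bar\xi(1-\bar\xi)\geq2Nd\left(1-\frac{2Nd}M\right)\geq2Nd\,\max\left(1-\frac d6,\frac12\right)\geq2N\ln(1+d)=2\ln t .
\end{equation}
For the last inequality, $d-d^2/6-\ln(1+d)$ increases on $[0,2]$, decreases on $[2,3]$, and is nonnegative at $0$ and $3$, while $d/2\geq\ln(1+d)$ for $d\geq3$.

Markov's inequality now gives $P(G_t)\leq e^{4v}t^{-2}$.
Hence $\E[(\cE_\tau/\bar Y)^N\one_G]\leq\int_0^\infty\min(1,e^{4v}t^{-2})\,dt=2e^{2v}$.
\end{proof}

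\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:repair}}

For Theorem~\ref{thm:general}, fix $\Lambda$ and set
\begin{equation}
\tau=\frac{\epsilon M}{4N},\qquad T=\frac\tau{2\kappa}\geq2,\qquad q(\theta)=\min\left[p(\theta|\Lambda),\,\tau p(\theta|\draw)\right].
\end{equation}
Given the data, $W_{ij}$ has mean $z_i=p(D_i|\Lambda)/p(D_i|\Lambda_0)$.
Lemma~\ref{lem:single} and Eq.~\eqref{eq:coverage} give
\begin{equation}
\E\left[\hat\cZ_ie^{-m\nu_i/T}\one\{\nu_i\leq\tfrac14\}\right]_\MC
\leq\int d\theta\,p(D_i|\theta)\min\left[p(\theta|\Lambda),\,2Tz_i\,p(\theta|\Lambda_0)\right]
\leq\int d\theta\,p(D_i|\theta)q(\theta).
\end{equation}
Lemma~\ref{lem:selection} applies with $\cE_\tau=\int d\theta\,P(\mathrm{det}|\theta)q(\theta)$, and the definition of $\cA$ gives
\begin{equation}
\one\{\Lambda\in\cA\}\leq e^{mv/T}\,\one_G\prod_ie^{-m\nu_i/T}\one\{\nu_i\leq\tfrac14\}.
\end{equation}
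The sample sets are independent given the data, so
\begin{equation}
\E\left[\hat\cL(\Lambda)\one\{\Lambda\in\cA\}\right]_\MC
\leq2e^{2v+mv/T}\prod_i\frac{\int d\theta\,p(D_i|\theta)q(\theta)}{\int d\theta\,P(\mathrm{det}|\theta)q(\theta)} .
\end{equation}
Because $q$ does not depend on the data, the product is a probability density for the catalog.
Its ratio to $\cL(\Lambda_*)$ therefore has expectation at most one.
Integrating over $\Pi$ and inserting $mv/T=8\kappa vNm/(\epsilon M)$ proves Theorem~\ref{thm:general}.

For Theorem~\ref{thm:repair} we may assume $Y_{\max}<\infty$, since otherwise $\Lambda\notin\cA^+$.
Apply Lemma~\ref{lem:selection} with $\tau=Y_{\max}$, for which $\cE_\tau=\cE$ and $G=\{\Lambda\in\cA^+\}$.
The first claim follows from independence and $\E[\hat\cZ_i]_\MC=\cZ_i$.
The second follows by integrating over the prior and using Markov's inequality. \qed

\section{Asymptotics of the Line Search}
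\label{app:line}

Throughout, $L=\ln M$ and $\eta\in(0,1/4)$ is fixed.
The letter $K$ denotes positive constants that may depend on the model, $v$, $\epsilon$, and $\eta$, but not on $N$ or $\Lambda$.
``With high probability'' means with probability tending to one, and $o_P$ and $\mathcal{O}_P$ denote orders in probability.

\subsection{Preliminaries}
\label{app:prelim}

Regard the catalogs as initial segments of one infinite sequence.
Its empirical distribution converges to the law that generated it.
By (iv), the law of the sequence under $\Lambda_*$ and its mixture over $\Pi$ are thus mutually singular.
The likelihood-ratio martingale $B$ then tends to zero almost surely, which is the first claim of Theorem~\ref{thm:threshold}.

By (i), the $b_{ij}$ lie in $[1/K,K]$, and they have mean one given the data.
Therefore $\sum_i\mathrm{Var}[\bar b_i]\leq KN/m$ and $\mathrm{Var}[\prod_i\bar b_i]\leq(1+K/m)^N-1$.
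Similarly, $\mathrm{Var}[\hat\cE(\Lambda_*)]\leq K/M$.
By Eq.~\eqref{eq:regime} and Chebyshev's inequality, there is an event of high probability on which
\begin{equation}\label{eq:baseline}
\max_i|\bar b_i-1|=o(1),\qquad
\frac{\hat\cE(\Lambda_*)}{\cE(\Lambda_*)}=1+o(1/N),\qquad
\frac{\hat\cL(\Lambda_*)}{\cL(\Lambda_*)}=1+o(1).
\end{equation}
On this event $\hat V(\Lambda_*)\leq K(N/m+N^2/M)=o(1)$.
By (ii), every line also has $\hat\cE(\Lambda)\geq\hat\cE(\Lambda_*)/(1+C_0)\geq\epsilon$.
Pointwise bounds below are understood on this event.

Normalize the continuum weights as $\tilde b_{ij}=b_{ij}/\bar b_i$ and $\tilde y_k=Y_k(\Lambda_*)/\hat\cE(\Lambda_*)$.
The nonzero ones lie in $[1/K,K]$.
For a given line, put $a=f/\sigma$ and $x=a/m$.
Let $n_i$ count the samples of event $i$ in $I$.
Let $n$ count the found injections in $I$; it is binomial with mean $\ell=M\int_Ih$.
Define
\begin{equation}
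S_i=\sum_{j:\,u_{ij}\in I}\tilde b_{ij},\qquad
Q_i=\sum_{j:\,u_{ij}\in I}\tilde b_{ij}^2,\qquad
U=\sum_{k:\,u_k\in I}\tilde y_k,
\end{equation}
and $S=\sum_iS_i$, $Q=\sum_iQ_i$.
Replacing $\tilde b$ by $b$ changes $S$ and $Q$ by factors $1+o(1)$, uniformly in $I$.
We make this replacement when applying concentration inequalities.
By Eq.~\eqref{eq:baseline}, $\hat B=(1+o(1))\int_\cA R\,d\Pi$, where
\begin{equation}\label{eq:R}
R=\frac{\hat\cL(\Lambda)}{\hat\cL(\Lambda_*)}=\frac{\prod_i(1+xS_i)}{(1+aU/M)^N}.
\end{equation}

We next isolate the line's contribution to the estimated variance.
The quantity $\|y\|=[\sum_j(y_j-\bar y)^2]^{1/2}$ is a seminorm, and the weights of event $i$ are proportional to $\tilde b_i+a\tilde b_i\one_I$.
Set
\begin{equation}
\nu_i'=\frac{a^2\|\tilde b_i\one_I\|^2}{m(m-1)(1+xS_i)^2},\qquad
\nu_\cE'=\frac{a^2\|\tilde y\one_I\|^2}{M(M-1)(1+aU/M)^2},\qquad
V'=\sum_i\nu_i'+N^2\nu_\cE' .
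\end{equation}
The triangle inequality gives
\begin{equation}\label{eq:triangle}
\left|\hat V^{1/2}-V'^{1/2}\right|\leq\hat V(\Lambda_*)^{1/2}=o(1),
\qquad
\max_i\left|\nu_i^{1/2}-\nu_i'^{1/2}\right|=o(1).
\end{equation}
We have $\|\tilde b_i\one_I\|^2=Q_i-S_i^2/m$ and $S_i^2\leq n_iQ_i$, and likewise for the injections.
Hence
\begin{gather}
\left(1-\frac{n_i}m\right)\frac{x^2Q_i}{(1+xS_i)^2}\leq\nu_i'\leq\frac m{m-1}\,x^2Q_i,\label{eq:nui}\\
\nu_\cE'\geq\left(1-\frac nM\right)\frac{a^2n}{K(M+an)^2}.\label{eq:nuE}
\end{gather}
Finally, by (ii), $n_i$ is binomial given the data, with $m$ trials and success probability at most $C_0\sigma$.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
Let $r$ and $\ell_0$ be deterministic sequences tending to infinity, with $r=\mathcal{O}(L)$, $r\leq(1-\eta)v\rho$, and $\ell_0\leq(1-\eta)L$.
There are deterministic sets $\cC$ of lines with $\Pi(\cC)=M^{-\Theta+o(1)}$ such that, with high probability,
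\begin{equation}\label{eq:lower}
\frac1{\Pi(\cC)}\int_{\cC\cap\cA}R\,d\Pi\geq\frac1K\exp\left[(1-3\eta)\sqrt{r\ell_0}-\ell_0\right].
\end{equation}
\end{lemma}

\begin{proof}
By (iii), there is a fixed interval $H\subset[0,1]$ for which $g_-=\min_Hg$, $g_{2+}=\max_Hg_2$, and $h_+=\max_Hh$ satisfy
\begin{equation}
\frac{Nm}M\,\frac{g_-^2}{g_{2+}h_+}\geq(1-\eta)\rho\geq\frac rv .
\end{equation}
Put $\sigma_0=\ell_0/(Mh_+)$ and $f_0=\sqrt{r\ell_0}/(Ng_-)$.
Divide $H$ into cells of length $\sigma_0+2/M$, discarding the remainder.
Let $\cC$ consist of the lines with $\mu$ in the first $1/M$ of a cell and with
\begin{equation}
\sigma_0\leq\sigma\leq\sigma_0+1/M,\qquad(1-2\eta)f_0\leq f\leq(1-\eta)f_0 .
\end{equation}
Each window lies inside its cell.
The number of cells is of order $1/\sigma_0$, and each carries prior mass of order $M^{-2}\sigma_0^{\beta-1}f_0^\alpha$.
Thus $\Pi(\cC)=M^{-\Theta+o(1)}$.

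\emph{Posterior samples.}
Fix $\Lambda\in\cC$; the following estimates are uniform in this choice.
We have $Nm\sigma\geq\rho\ell_0/K\to\infty$ and
\begin{equation}\label{eq:budget}
x^2Nm\sigma\,g_{2+}=\frac{Nf^2g_{2+}}{m\sigma}\leq(1-\eta)^2\,r\,\frac M{Nm}\,\frac{g_{2+}h_+}{g_-^2}\leq(1-\eta)^2v .
\end{equation}
In particular, $x\to0$.
The events are independent and $\E[n_i^2]\leq K(m\sigma+m^2\sigma^2)$.
Chebyshev's inequality therefore gives
\begin{equation}
S=(1+o_P(1))\,Nm\int_Ig,\qquad Q=(1+o_P(1))\,Nm\int_Ig_2 .
\end{equation}
Moreover, $x^2\sum_i\E[n_i^2]\leq K(x^2Nm\sigma+Nf^2)\leq K$.
It follows that $\sum_i(xS_i)^2=\mathcal{O}_P(1)$ and, by Eq.~\eqref{eq:nui}, that $\sum_i\nu_i'^2=\mathcal{O}_P(x^2)$.
So $\max_i\nu_i'=o_P(1)$.
Using Eq.~\eqref{eq:budget} and $\ln(1+y)\geq y-y^2/2$, we conclude that with high probability
\begin{equation}\label{eq:good}
\sum_i\nu_i'\leq(1-\eta)v,\qquad\max_i\nu_i'\leq\tfrac18,\qquad\sum_i\ln(1+xS_i)\geq(1-3\eta)\sqrt{r\ell_0}.
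\end{equation}
Call $\Lambda$ good if Eq.~\eqref{eq:good} holds.
This property is independent of the injections.

\emph{Injections.}
A cell contains no found injection with probability at least $[1-h_+(\sigma_0+2/M)]^M\geq e^{-\ell_0}/K$.
The expected number of empty cells is therefore at least $M^\eta/(KL)\to\infty$.
The events that two different cells are empty are negatively correlated, since $1-p-p'\leq(1-p)(1-p')$.
The variance of the number of empty cells is thus at most its mean.
With high probability, then, the empty cells carry a fraction at least $e^{-\ell_0}/K$ of $\Pi(\cC)$.

Given the injections, the expected share of this mass that is not good tends to zero uniformly.
By Markov's inequality, at least half of it is good with high probability.
A good line in an empty cell has $U=0$ and $\nu_\cE'=0$, so it is accepted by Eq.~\eqref{eq:triangle}.
Eqs.~\eqref{eq:R} and~\eqref{eq:good} now give Eq.~\eqref{eq:lower}.
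\end{proof}

For the lower bound in Theorem~\ref{thm:threshold}, fix $0<c'<c$ and $0<t<1$.
For small $\eta$, the lemma applies with $r=c'L$ and $\ell_0=tL$.
With high probability,
\begin{equation}
\frac{\ln\hat B}L\geq(1-3\eta)\sqrt{c't}-t-\Theta-o(1).
\end{equation}
Letting $\eta\to0$ and $c'\to c$ and optimizing over $t$ gives the lower limit $F(c)-\Theta$, including when $c=\infty$.

For Proposition~\ref{prop:converse}, take $r=(1-\eta)\min(v\rho,L)$ and $\ell_0=r/4$, and use $\Pi$ conditioned on $\cC$ as the prior.
Eq.~\eqref{eq:lower} gives $\ln\hat B\geq(1/4-3\eta/2)r-K$, which proves the proposition when $\eta$ is small. \qed

\subsection{Uniform Bounds on Counts}

Call a window \emph{wide} if $\ell\geq(1+\eta)L$ and \emph{narrow} otherwise.
Narrow windows have $\sigma\leq KL/M$.
If $c<\infty$, then $Nm\leq KML$, so they also have $m\sigma\leq KL^2/N$.

\begin{lemma}\label{lem:counts}
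With high probability, the following hold simultaneously for all windows.
\begin{itemize}
\item[(a)] We have $n\leq K(M\sigma+L)$ and $n\leq(1-1/K)M$. Wide windows have $n\geq M\sigma/K$.
\item[(b)] If $c<\infty$, narrow windows have $\max_in_i\leq K$. Their sums $S$ and $Q$ differ from $Nm\int_Ig$ and $Nm\int_Ig_2$, respectively, by at most $o(Nm\sigma)+K(L+\sqrt{LNm\sigma})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Partition $[0,1]$ into cells with one expected found injection each, plus a remainder.
There are at most $M+1$ cells.
The Chernoff upper bound, with a union bound over all runs of consecutive cells, gives the first claim.
For the second, each window misses the interior of $[0,1/4]$ or of $[3/4,1]$.
With high probability, each of these contains at least $M/K$ found injections.

For the third, consider a block of $\lambda=\lceil(1+\eta/2)L\rceil$ consecutive full cells.
By the Chernoff lower bound, its count is below $\delta\lambda$ with probability at most $\exp[-\lambda(1-\delta+\delta\ln\delta)]$.
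This is at most $M^{-1-\eta/4}$ for a small constant $\delta>0$.
With high probability, every such block therefore has count at least $\delta\lambda$.
A wide window contains at least $\ell-2\geq\lambda$ full cells, and hence at least $(\ell-2)/(2\lambda)$ disjoint blocks.
Thus $n\geq\delta(\ell-2)/2$.

(b) Consider the $\mathcal{O}(M^4)$ intervals of length at most $KL/M$ with endpoints on a grid of mesh $M^{-2}$.
For each of them, $P(n_i\geq J)\leq(KL^2/N)^J$.
Since $\gamma<\infty$, this is at most $M^{-6}$ for a suitable constant $J$.
With high probability, then, $n_i<J$ for all events and all these intervals.

Multiply the contribution of event $i$ to $S$ and $Q$, computed with the weights $b$, by $\one\{n_i<J\}$.
This changes the means of the sums by at most $KNmM^{-6}=o(1)$.
The resulting terms are independent, nonnegative, and bounded, with total variance at most $KNm\sigma$.
Bernstein's inequality bounds their deviation by $K(L+\sqrt{LNm\sigma})$, except with probability $M^{-6}$.
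A union bound covers all the grid intervals.

Every narrow window lies between two such intervals, the inner one possibly empty, whose expected sums differ by at most $KNm/M^2=o(1)$.
The counts and sums are monotone in the window, so the bounds extend to it.
Restoring $\tilde b$ produces the term $o(Nm\sigma)$.
\end{proof}

For an accepted line, Eqs.~\eqref{eq:triangle} and~\eqref{eq:nuE} and part (a) give $Na\sqrt n\leq K(M+an)\leq K(M+aL)$, where we used $a\sigma\leq1$.
If $n\geq1$, the term $KaL$ can be absorbed on the left because $L=o(N)$.
Thus every accepted line satisfies
\begin{equation}\label{eq:injcut}
Na\sqrt n\leq KM .
\end{equation}

\subsection{Upper Bound}

Let $c<\infty$.
On the events of Eq.~\eqref{eq:baseline} and Lemma~\ref{lem:counts}, we split the accepted lines into three classes.

\emph{Wide windows.}
Here $n\geq L/K$, so Eq.~\eqref{eq:injcut} gives $Na/M\leq K/\sqrt L$.
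Since $Y_{\max}\leq K(1+a)$, we have $4NY_{\max}/M=o(1)$, which is eventually below $\epsilon\leq\hat\cE$.
These lines therefore belong to $\cA^+$.
By Theorem~\ref{thm:repair} and $B\to0$, they contribute $o_P(1)$ to $\hat B$.

\emph{Narrow windows with $x\geq x_0$,} where $x_0$ is a large constant.
If $n_i\in\{1,2\}$, then $S_i\geq1/K$ and $Q_i\geq S_i^2/2$.
For large enough $x_0$, Eq.~\eqref{eq:nui} gives $\nu_i'\geq1/3$.
By Eq.~\eqref{eq:triangle}, this contradicts $\nu_i\leq1/4$.
An accepted line thus has $n_i=0$ or $n_i\geq3$ for every $i$, and so
\begin{equation}
R\leq\prod_i\left[1+Kx\,n_i(n_i-1)(n_i-2)\right].
\end{equation}
The expectation of the right side is at most $[1+Kx(m\sigma)^3]^N$.
Because $xm\sigma=f\leq1$, this is at most $\exp(KL^4/N)\leq K$.
The prior mass of narrow windows tends to zero, so this class also contributes $o_P(1)$.

\emph{Narrow windows with $x<x_0$.}
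These lines have $\sigma\leq KL/M$ and $f=xm\sigma\leq KL^2/N$.
They lie in a deterministic set of prior mass at most $M^{-\Theta+o(1)}$.
By Eq.~\eqref{eq:R}, $\ln R\leq xS$, so those with $xS\leq\eta L$ contribute at most $M^{\eta-\Theta+o(1)}$.

Suppose instead that $xS>\eta L$.
The $n_i$ are bounded and $S\leq KQ$, so acceptance and Eq.~\eqref{eq:nui} imply $x^2S\leq K$.
Hence $x\leq K/L$ and $S\geq L^2/K$.
Now $\max_ixS_i=o(1)$, and a second use of Eq.~\eqref{eq:nui} gives $x^2Q\leq v+o(1)$.
Lemma~\ref{lem:counts}(b) forces $Nm\sigma\geq L^2/K$, and with (iii) it gives
\begin{equation}
S=(1+o(1))Nm\sigma\,g(\mu),\qquad Q=(1+o(1))Nm\sigma\,g_2(\mu),\qquad\ell=(1+o(1))M\sigma\,h(\mu).
\end{equation}
Therefore
\begin{equation}\label{eq:gain}
\ln R\leq xS=\left(x^2Q\,\frac{S^2}Q\right)^{1/2}\leq(1+o(1))\sqrt{v\rho\ell}=\sqrt{cL\ell}+o(L).
\end{equation}
We also have $\eta L<xS\leq KNa\sigma\leq KNaL/M$, so $Na/M\geq1/K$.
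By Eq.~\eqref{eq:injcut}, $n$ is at most a constant $n_0$.

The integrand for these lines is thus bounded by $\one\{n\leq n_0\}\exp[\sqrt{cL\ell}+o(L)]$, with a deterministic error term.
For a narrow window,
\begin{equation}
P(n\leq n_0)\leq\sum_{j\leq n_0}\ell^j(1-\ell/M)^{M-j}\leq L^Ke^{-\ell}.
\end{equation}
By Fubini's theorem and Markov's inequality, the third class contributes at most $M^{F_\eta-\Theta+o(1)}$ with high probability, where
\begin{equation}
F_\eta=\max\left\{\eta,\ \max_{0\leq t\leq1+\eta}\left(\sqrt{ct}-t\right)\right\}.
\end{equation}

Altogether, $\hat B\leq o_P(1)+M^{F_\eta-\Theta+o(1)}$ with high probability, and $F_\eta\to F(c)$ as $\eta\to0$.
If $F(c)<\Theta$, this gives $\hat B\to0$.
If $F(c)>\Theta$, it matches the lower bound.
This completes the proof of Theorem~\ref{thm:threshold}. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

With exact evidences, $xS_i$ in Eq.~\eqref{eq:R} is replaced by $fq_i$, where $q_i=P(u\in I|D_i,\Lambda_*)/\sigma$.
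The $q_i$ are i.i.d., lie in $[0,K]$, and have mean at least $\min g$.
For each line with $f\geq1/2$, Chebyshev's inequality gives $\sum_i\ln(1+fq_i)\geq N/K$ with high probability, uniformly in the choice of line.

Divide $[0,1]$ into cells of length $2/M$.
Consider lines with $f\geq1/2$, $1/(2M)\leq\sigma\leq1/M$, and $\mu$ in the first half of a cell.
As in Lemma~\ref{lem:lower}, a fixed fraction of the cells is empty with high probability, and the preceding bound holds for at least half of their prior mass.
For a line in an empty window, the injection weights are proportional to those of $\Lambda_*$.
This proves the two statements about estimated variances, and shows that such lines are accepted.
They contribute at least $M^{-\beta}e^{N/K}/K$, which is exponentially large in $N$.

It remains to bound the other lines.
Eq.~\eqref{eq:injcut} and the argument for wide windows do not involve $m$, so wide windows contribute $o_P(1)$.
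Every line satisfies $R\leq e^{KNf}$.
An accepted narrow window with $n\geq1$ has $Nf=Na\sigma\leq KL$ by Eq.~\eqref{eq:injcut}, so these lines contribute at most $M^K$.
Lines with $f<\delta$ contribute at most $e^{K\delta N}$.
For small $\delta$, all three contributions are negligible compared with the lower bound. \qed

\end{document}
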